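# On the Near-Optimality of Randomized Conjugate Gradients with Indefinite Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the preconditioned conjugate gradient (PCG) method, in exact arithmetic, when both the coefficient matrix and the preconditioner may be indefinite. Before the iteration starts, a small random diagonal matrix is added to the preconditioner and a small Gaussian vector to the starting point. For every nonsingular real symmetric matrix and every real symmetric preconditioner, we prove that with high probability each PCG residual is within a polynomial factor of the residual of unrestarted GMRES, run with the same perturbed preconditioner and starting point. The factor is polynomial in the dimension, in the condition number of the coefficient matrix, and in the reciprocals of the failure probability and of the relative sizes of the perturbations. Nothing is assumed about the inertia, the spectrum or the Jordan structure. The main tool is a theorem showing that a real random diagonal perturbation regularizes the eigenvectors of a symmetric pencil. We apply the result to interior-point Newton systems and to nonsymmetric systems, and we show that neither perturbation can be omitted.

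**Keywords:** Preconditioned Conjugate Gradient Method, Indefinite Preconditioners, Diagonal Regularization, Eigenvector Conditioning, Smoothed Analysis.

## 1 Introduction

We study the iterative solution of a system $Mv=f$, where $M$ is a real symmetric nonsingular matrix of order $N$, by means of a real symmetric preconditioner $P$. The motivating case comes from the Karush–Kuhn–Tucker conditions of constrained optimization:

$$M=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},\qquad P=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}.\tag{1}$$

Both matrices are indefinite, and yet the PCG method is often applied to them with success.

The accepted explanation is a reduction to a definite problem. Suppose that $H$ and $G$ are positive definite on the null space of $A$ and that the starting point satisfies the constraints. Then the primal iterates are those of an ordinary PCG method on that null space [16], [19], [20]. In [6], Bonettini, Ruggiero and Tinti develop this reduction and compare four representations of the interior-point Newton system. For a general starting point, the result they quote from [19] gives only finite termination, provided that no breakdown occurs.

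The reduction needs $M$ and $P$ to have the same constraint blocks, and so does its extension to regularized systems [11]. The code used in [6], however, follows [1] and factorizes

$$\bar P=P+R,\qquad R\text{ diagonal},\tag{2}$$

in order to keep a sparse pivot ordering. Once $R$ changes the zero block, the iterates leave the constraint manifold and $\bar P^{-1}M$ may have nonreal eigenvalues. The same happens when $A$ is approximated [5]. This raises the question of what the PCG method does when there is no definite problem behind it.

Every real matrix is a product of two real symmetric matrices, so in general $P^{-1}M$ can have any Jordan structure. By the Faber–Manteuffel theorem [13], a short recurrence cannot be expected to be exactly optimal. The classical estimates for Lanczos-type solvers involve quantities generated by the iteration itself [15], or assume inf–sup conditions on the Krylov subspaces [2]. Exact breakdown is known to be nongeneric [18], but this gives no rate of convergence. For positive definite $P$, the best of the first $k$ PCG residuals is within a factor $\sqrt{k+1}$ of the minimal one in the $P^{-1}$ norm [7]. We know of no published a priori comparison of this kind for a general indefinite $P$.

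Here we show that the regularization (2), if drawn at random, yields such a comparison for all symmetric pairs. Let the entries of $R$ be uniform on intervals of length $\sigma$, let $L$ bound $\|\bar P\|$, and add Gaussian noise of standard deviation $\tau$ to an initial guess $\hat v$. Our main result, Theorem 2.2, states that in exact arithmetic, with probability at least $1-\varepsilon$,

$$\|r_k^{\rm PCG}\|\le {\rm poly}\Big(N,\ \kappa(M),\ \frac L\sigma,\ \frac{\|M^{-1}f-\hat v\|}{\tau},\ \frac1\varepsilon\Big)\,\|r_k^{\rm GMRES}\|\qquad\text{for all }k.\tag{3}$$

Both methods use $\bar P$ and the perturbed starting point. The linear system, the PCG recurrences and the off-diagonal entries of $P$ are unchanged. Thus any geometric convergence bound for this GMRES run passes to PCG, with a delay that is logarithmic in the arguments of (3).

The proof has two parts. First, we show that a real random diagonal perturbation makes the eigenvectors of a symmetric pencil polynomially conditioned. Regularization of eigenvectors was proposed by Davies [9]. It has been established for dense complex and real perturbations [4], [3], [17], for dense perturbations of pencils [10], and for sparse perturbations in random positions [21]; see [8] for a deterministic approach. These results do not cover diagonal perturbations, which fail for general matrices (Section 4). Random diagonals are a familiar way of separating the eigenvalues of a real symmetric matrix [12], but there the eigenvectors are already orthogonal.

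Second, we prove an identity expressing the entrywise square of the PCG projection through the Hessian of the logarithm of a Gram determinant. This Hessian is easily bounded at a random point.

Section 2 contains these results and the proof of (3). Section 3 treats the representations of the Newton system, including nonsymmetric ones. Section 4 shows that both perturbations are needed.

## 2 The preconditioned conjugate gradient method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(X)=\|X\|\|X^{-1}\|$. The symbol $X^T$ denotes the transpose without conjugation, also for complex matrices. The random choices are the following.

**(A1)** $\bar P=P+R$ with $R={\rm diag}(R_1,\dots,R_N)$. The $R_j$ are independent, and $R_j$ is uniform on a fixed real interval $I_j$ of length $\sigma>0$. The number $L$ is an upper bound for $\|P+R\|$ over all such $R$.

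**(A2)** $v_0=\hat v+\tau z$, where $\hat v\in\mathbb R^N$ and $\tau>0$ are fixed, and $z$ is a standard real Gaussian vector independent of $R$.

**Algorithm 2.1** *Set $r_0=f-Mv_0$, $p_0=g_0=\bar P^{-1}r_0$ and $\nu_0=r_0^Tg_0$. For $i=0,1,\dots,N-1$ compute*

$$\begin{aligned}
\delta_i&=p_i^TMp_i, & \alpha_i&=\nu_i/\delta_i,\\
v_{i+1}&=v_i+\alpha_ip_i, & r_{i+1}&=r_i-\alpha_iMp_i,\\
g_{i+1}&=\bar P^{-1}r_{i+1}, & \nu_{i+1}&=r_{i+1}^Tg_{i+1},\\
p_{i+1}&=g_{i+1}+(\nu_{i+1}/\nu_i)\,p_i.
\end{aligned}$$

A *breakdown* is the vanishing of $\delta_i$ or $\nu_i$ for some $i<N$.

### 2.1 Regularization techniques and eigenvector conditioning

The first theorem concerns only the pencil, and it holds also for complex symmetric matrices.

**Theorem 2.1** *Let $M=M^T$ and $P=P^T$ be complex matrices of order $N$, with $M$ nonsingular, and assume (A1). Almost surely $\bar P$ is nonsingular, $M^{-1}\bar P$ has distinct eigenvalues $\theta_1,\dots,\theta_N$, and there is an eigenvector matrix $X$ such that*

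$$X^TMX=I,\qquad X^T\bar PX={\rm diag}(\theta_1,\dots,\theta_N).\tag{4}$$

*The quantity $\chi=\|M\|\,\|X\|_F^2$ satisfies*

$$\kappa(X)\le\chi,\qquad \mathbb E\,\chi\le 2\pi N^2\kappa(M)\,\frac L\sigma.\tag{5}$$

*Proof.* Consider the polynomial $\psi(\theta,R)=\det(P+R-\theta M)$. It has degree $N$ in $\theta$, with constant leading coefficient $\det(-M)$. It has degree one in each $R_j$, and the coefficient of $R_1\cdots R_N$ is $1$. In particular $\det\bar P\neq0$ almost surely.

Suppose that the discriminant of $\psi$ with respect to $\theta$ vanishes identically in $R$. By Gauss's lemma, $\psi$ is then divisible by $h^2$ for some $h\in\mathbb C[\theta,R]$ of positive degree in $\theta$. Since $\psi$ has degree one in each $R_j$, the factor $h$ does not depend on $R$. Hence $h^2$ divides the coefficient of $R_1\cdots R_N$, which is impossible. So the eigenvalues are almost surely distinct.

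By symmetry, eigenvectors of distinct eigenvalues satisfy $x_i^TMx_l=0$. Thus $X^TMX$ is diagonal and nonsingular, and a complex scaling of the columns gives (4). This determines $X$ up to the order and the signs of its columns. Since $X^{-1}=X^TM$, we have $\kappa(X)\le\|M\|\|X\|^2\le\chi$.

Now fix $j$, fix the entries of $R$ other than $R_j$, and put $t=R_j$. For almost every choice of the fixed entries, the discriminant is a nonzero polynomial in $t$. Remove its zeros from $I_j$. On each remaining subinterval the eigenvalues $\theta_i(t)$ are simple and analytic. Differentiating $(\bar P-\theta_iM)x_i=0$ and multiplying by $x_i^T$, we obtain

$$\theta_i'(t)=X_{ji}^2.\tag{6}$$

Consequently

$$\ell_j:=\int_{I_j}\sum_{i=1}^N|X_{ji}|^2\,dt=\sum_{i=1}^N\int_{I_j}|\theta_i'(t)|\,dt$$

is the total length of the paths described by the eigenvalues. These paths lie in the disc $|\theta|\le\rho$, where $\rho=\|M^{-1}\|L$. We bound their length by counting intersections with straight lines. This is the classical Cauchy–Crofton argument, used for rational functions in [24].

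Write $\psi=\psi_0(\theta)+t\psi_1(\theta)$, where $\deg\psi_0=N$ and $\deg\psi_1\le N-1$. If $\psi_1\equiv0$, the eigenvalues do not move and $\ell_j=0$. Otherwise put

$$q(\theta)={\rm Im}\big(\psi_0(\theta)\overline{\psi_1(\theta)}\big).$$

This is a real polynomial of degree at most $2N-1$ in ${\rm Re}\,\theta$ and ${\rm Im}\,\theta$. It is not identically zero, because the nonconstant rational function $\psi_0/\psi_1$ cannot take only real values.

Let $\theta$ be a point that is not a common zero of $\psi_0$ and $\psi_1$. If $\theta=\theta_i(t)$, then $t=-\psi_0(\theta)/\psi_1(\theta)$. So there is at most one such pair $(i,t)$, and if there is one then $q(\theta)=0$.

Fix an angle $\varphi$. For all but finitely many real $s$, the line ${\rm Re}(e^{-{\rm i}\varphi}\theta)=s$ avoids the common zeros of $\psi_0,\psi_1$ and is not contained in $\{q=0\}$. At most $2N-1$ pairs $(i,t)$ then have $\theta_i(t)$ on this line, and there are none if $|s|>\rho$. The variation of a real $C^1$ function is the integral over $s$ of the number of times it takes the value $s$. Therefore

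$$\sum_i\int_{I_j}\big|{\rm Re}(e^{-{\rm i}\varphi}\theta_i'(t))\big|\,dt\le2\rho\,(2N-1).$$

We integrate over $\varphi\in[0,\pi]$ and use $\int_0^\pi|{\rm Re}(e^{-{\rm i}\varphi}w)|\,d\varphi=2|w|$. This gives $\ell_j\le2\pi N\rho$.

Since $R_j$ has density $1/\sigma$, it follows that $\mathbb E\sum_i|X_{ji}|^2\le2\pi N\rho/\sigma$. Summing over $j$ and multiplying by $\|M\|$ proves (5). □

**Remark.** Symmetry is used in (6). The left and right eigenvectors coincide, so the derivatives with respect to the $N$ diagonal entries account for the whole norm of the eigenvector. Taking $M=I$ gives a structured form of Davies' conjecture: for every complex symmetric $P$ with $\|P\|\le1$ and every $\sigma\in(0,1]$, there is a *real diagonal* $R$ with $\|R\|\le\sigma/2$ such that $P+R$ has an eigenvector matrix of condition number at most $3\pi N^2/\sigma$.

### 2.2 Projection operators on the Krylov subspaces

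From now on $M$ and $P$ are real. In this subsection we fix a nonsingular $\bar P$ for which the $\theta_i$ are distinct, and we put

$$T=\bar P^{-1}M=X\Lambda X^{-1},\qquad \Lambda={\rm diag}(\lambda_i),\qquad\lambda_i=1/\theta_i.$$

Let $v_*=M^{-1}f$ and $e_k=v_*-v_k$, so that $r_k=Me_k$ and $g_0=Te_0$. For $e\in\mathbb R^N$, $1\le k\le N$ and $\Omega\in\{M,\bar P\}$, define

$$K_k=[Te,\ T^2e,\ \dots,\ T^ke],\qquad \Delta_k^\Omega(e)=\det(K_k^T\Omega K_k).$$

When this determinant is nonzero, the matrix

$$\Pi_k^\Omega=K_k(K_k^T\Omega K_k)^{-1}K_k^T\Omega\tag{7}$$

is the $\Omega$-orthogonal projection on the range $\mathcal K_k$ of $K_k$. We set $\Pi_0^\Omega=0$ and $\mathcal K_0=\{0\}$. For $e=e_0$, the space $\mathcal K_k$ is the Krylov subspace generated by $T$ and $g_0$.

**Lemma 2.1** *Let $e=e_0$, and assume that the $2N$ determinants $\Delta_k^\Omega(e_0)$ are nonzero. Then Algorithm 2.1 does not break down, $v_N=v_*$, and*

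$$e_k=(I-\Pi_k^M)e_0\qquad(0\le k\le N),\tag{8}$$

$$\Pi_{k+1}^M-\Pi_k^M=\frac{p_k(Mp_k)^T}{\delta_k},\qquad \Pi_{k+1}^{\bar P}-\Pi_k^{\bar P}=\frac{g_kr_k^T}{\nu_k}\qquad(0\le k<N).\tag{9}$$

*Proof.* Suppose that $\nu_i\delta_i\ne0$ for $i<k$. The usual induction for the conjugate gradient method uses only the symmetry of $M$ and $\bar P$, and it gives

$$g_i^T\bar Pg_l=g_i^Tr_l=0,\qquad p_i^TMp_l=0\qquad(i<l\le k).$$

Since the $\alpha_i$ are nonzero, for $l\le k$ both $g_l$ and $p_l$ are obtained by applying to $g_0$ a polynomial in $T$ of exact degree $l$. If $k<N$, it follows that $\Delta_{k+1}^{\bar P}$ and $\Delta_{k+1}^M$ are nonzero multiples of $\nu_0\cdots\nu_k$ and $\delta_0\cdots\delta_k$ respectively. Hence $\nu_k\delta_k\neq0$, and by induction there is no breakdown.

The vectors $p_0,\dots,p_{k-1}$ form an $M$-orthogonal basis of $\mathcal K_k$, and $g_0,\dots,g_{k-1}$ form a $\bar P$-orthogonal one. This gives (9). Finally, $e_0-e_k\in\mathcal K_k$ and $Me_k\perp\mathcal K_k$, which is (8). Since $\Pi_N^M=I$, we have $e_N=0$. □

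It remains to bound the oblique projections (7). Put $X_M=X$ and $X_{\bar P}=X\Lambda^{1/2}$, with any choice of square roots. In both cases

$$X_\Omega^T\Omega X_\Omega=I,\qquad TX_\Omega=X_\Omega\Lambda.$$

From $\kappa(X_\Omega)\le\|\Omega\|\|X_\Omega\|^2$ and $|\lambda_i|\le\|\bar P^{-1}\|\|M\|$ we obtain

$$\kappa(X_M)\le\chi,\qquad\kappa(X_{\bar P})\le\kappa(\bar P)\chi.\tag{10}$$

Let $\xi=X_\Omega^{-1}e$ and $\Xi={\rm diag}(\xi)$, and let $V$ be the $N\times k$ matrix with entries $V_{il}=\lambda_i^l$. Then

$$K_k=X_\Omega\Xi V,\qquad\Delta_k^\Omega(e)=\det(V^T\Xi^2V).\tag{11}$$

The function $\Delta_k^\Omega$ is a real polynomial of degree at most $2k$ in $e$, and (11) holds also for complex $e$. If $\xi$ consists of $k$ ones followed by zeros, (11) is the square of a Vandermonde determinant with distinct nonzero nodes. Therefore **$\Delta_k^\Omega$ is not the zero polynomial**.

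The next lemma recovers the projection from the second derivatives of this polynomial.

**Lemma 2.2** *Let $\Delta_k^\Omega(e)\ne0$. Let $\mathcal H$ be the Hessian of $\log|\Delta_k^\Omega|$ at $e$, and let $S=X_\Omega^{-1}\Pi_k^\Omega X_\Omega$. Then*

$$\Xi X_\Omega^T\mathcal HX_\Omega\Xi=2\,{\rm diag}(S_{11},\dots,S_{NN})-4\,S\circ S,\tag{12}$$

*where $\circ$ denotes the entrywise product. Consequently*

$$\|\Pi_k^\Omega\|\le\frac{\kappa(X_\Omega)}2\Big(\sqrt N+\kappa(X_\Omega)\,\|e\|\,\|\mathcal H\|_F^{1/2}\Big).\tag{13}$$

*Proof.* Put $U=V^T\Xi^2V$ and $W=VU^{-1}V^T$. By (7) and (11), $S=\Xi W\Xi$. Direct differentiation gives

$$\frac{\partial\log\det U}{\partial\xi_i}=2\xi_iW_{ii},\qquad\frac{\partial W_{ii}}{\partial\xi_j}=-2\xi_jW_{ij}^2.$$

Here we use a local holomorphic branch of the logarithm, whose derivatives at real $e$ agree with those of $\log|\Delta_k^\Omega|$. By the chain rule, the Hessian with respect to $\xi$ is $X_\Omega^T\mathcal HX_\Omega$. Its $(i,j)$ entry is therefore $-4\xi_i\xi_jW_{ij}^2$, with the additional term $2W_{ii}$ when $i=j$. Multiplication by $\xi_i\xi_j$ yields (12).

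Now sum the moduli of the entries of $4\,S\circ S$ and apply the Cauchy–Schwarz inequality:

$$4\|S\|_F^2\le2\sum_i|S_{ii}|+\sum_{i,j}|\xi_i||\xi_j|\,\big|(X_\Omega^T\mathcal HX_\Omega)_{ij}\big|\le2\sqrt N\,\|S\|_F+\|\xi\|^2\|X_\Omega\|^2\|\mathcal H\|_F.$$

Solving this quadratic inequality gives

$$2\|S\|_F\le\sqrt N+\|\xi\|\,\|X_\Omega\|\,\|\mathcal H\|_F^{1/2}.$$

Since $\|\xi\|\le\|X_\Omega^{-1}\|\|e\|$ and $\|\Pi_k^\Omega\|\le\kappa(X_\Omega)\|S\|$, the bound (13) follows. □

A polynomial can be exponentially small in its degree, relative to its mean size, on a set of large probability. Its logarithmic derivatives behave much better, and this is why (13) is useful.

**Lemma 2.3** *Let $\Delta$ be a nonzero real polynomial on $\mathbb R^N$ of degree at most $d$. Let $e$ be Gaussian with arbitrary mean and covariance $\tau^2I$, and let $\mathcal H$ be the Hessian of $\log|\Delta|$ at $e$. Then, for every $y>0$,*

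$$\mathbb P\big(\|\mathcal H\|_F>y^2\big)\le\frac{520\,d\sqrt N}{\tau y}.$$

*Proof.* Fix a real unit vector $h$ and condition on the component of $e$ orthogonal to $h$. Almost surely $\Delta$ restricts to a nonzero polynomial in $t=h^Te$, with at most $d$ complex roots $\zeta_l$. Then

$$|h^T\mathcal Hh|=\Big|\frac{d^2}{dt^2}\log|\Delta|\Big|\le\sum_l\frac1{(t-{\rm Re}\,\zeta_l)^2}.$$

The indicator of the set where this sum exceeds $y^2$ is at most $\sum_l\min\{1,\ y^{-2}(t-{\rm Re}\,\zeta_l)^{-2}\}$. Each term has integral $4/y$, and the density of $t$ is at most $1/(\tau\sqrt{2\pi})$. After rescaling we conclude that, for every fixed $h\in\mathbb R^N$,

$$\mathbb P\big(|h^T\mathcal Hh|>y^2\big)\le\frac{4d\,\|h\|}{\sqrt{2\pi}\,\tau y}.\tag{14}$$

Next let $h$ be a standard Gaussian vector independent of $e$, and put $Y=h^T\mathcal Hh$. For fixed $e$,

$$\mathbb E_hY^2=({\rm tr}\,\mathcal H)^2+2\|\mathcal H\|_F^2.$$

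Gaussian hypercontractivity for polynomials of degree two gives $\mathbb E_hY^4\le81(\mathbb E_hY^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P_h\big(|Y|\ge\|\mathcal H\|_F\big)\ge\mathbb P_h\big(Y^2\ge\tfrac12\mathbb E_hY^2\big)\ge\frac1{324}.$$

Hence $\mathbb P(\|\mathcal H\|_F>y^2)\le324\,\mathbb P(|Y|>y^2)$. The lemma follows from (14), because $\mathbb E\|h\|\le\sqrt N$ and $1296/\sqrt{2\pi}<520$. □

### 2.3 Comparison with the minimal residual method

For $0<\varepsilon<1$ define

$$\chi_0=\frac{6\pi N^2\kappa(M)L}{\sigma\varepsilon},\qquad \omega=\frac{\|v_*-\hat v\|}\tau+\sqrt N+\sqrt{2\log\frac3\varepsilon},\qquad \Gamma=\frac{12480\,N^{5/2}\,\omega\,\chi_0^2}{\varepsilon}.\tag{15}$$

For a compact set $\Sigma\subset\mathbb C$, let

$$E_k(\Sigma)=\min\Big\{\max_{\lambda\in\Sigma}|\phi(\lambda)|\ :\ \phi\text{ a real polynomial},\ \deg\phi\le k,\ \phi(0)=1\Big\}.$$

We can now prove the main result.

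**Theorem 2.2** *Let $M$ and $P$ be real symmetric matrices of order $N$, with $M$ nonsingular, and assume (A1) and (A2). Almost surely $\bar P$ is nonsingular and Algorithm 2.1, in exact arithmetic, reaches $v_N=v_*$ without breakdown. With probability at least $1-\varepsilon$, we have $\|e_0\|\le\tau\omega$ and all the following statements hold.*

*(i) For every $k\le N$,*

$$\|r_k\|\le\Gamma\min_{v\in v_0+\mathcal K_k}\|f-Mv\|,\qquad\|v_*-v_k\|\le\Gamma\min_{v\in v_0+\mathcal K_k}\|v_*-v\|.$$

*The first minimum is the residual norm of unrestarted GMRES with right preconditioner $\bar P$ and starting point $v_0$.*

*(ii) For every $k<N$, the two divisors satisfy*

$$\frac{|\delta_k|}{\|p_k\|\,\|Mp_k\|}\ge\frac1\Gamma,\qquad\frac{|\nu_k|}{\|r_k\|\,\|g_k\|}\ge\frac1{\kappa(\bar P)^2\,\Gamma}.$$

*(iii) For every $k\le N$,*

$$\|r_k\|\le\chi_0\,\Gamma\,E_k\big({\rm spec}(\bar P^{-1}M)\big)\,\|r_0\|.$$

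*Proof.* By Theorem 2.1, almost every $R$ gives a matrix $\bar P$ to which Section 2.2 applies. Given such an $R$, the vector $e_0$ is Gaussian with covariance $\tau^2I$, and the $\Delta_k^\Omega$ are nonzero polynomials. So the hypothesis of Lemma 2.1 holds almost surely, which proves the first assertion.

We now exclude three events, each of probability at most $\varepsilon/3$.

1. The event $\chi>\chi_0$. Its probability is bounded by (5) and Markov's inequality.
2. The event $\|e_0\|>\tau\omega$. Its probability is bounded by the Gaussian tail estimate $\mathbb P(\|z\|>\sqrt N+s)\le e^{-s^2/2}$.
3. The event that one of the $2N$ Hessians of $\log|\Delta_k^\Omega|$ at $e_0$ has Frobenius norm larger than $y^2$, where $y=6240N^{5/2}/(\tau\varepsilon)$. By Lemma 2.3, its probability given $R$ is at most
$$2\sum_{k=1}^N\frac{520\cdot2k\sqrt N}{\tau y}\le\frac{2080\,N^{5/2}}{\tau y}=\frac\varepsilon3.$$

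Outside these events we apply (10) and (13). Since $\tau\omega y\ge\sqrt N$ and $\chi_0\ge\chi\ge1$, we obtain for all $k$

$$\|\Pi_k^M\|\le\chi_0^2\,\tau\omega y=\frac\Gamma2,\qquad\|\Pi_k^{\bar P}\|\le\kappa(\bar P)^2\,\frac\Gamma2.\tag{16}$$

Let $v\in v_0+\mathcal K_k$. The matrix $I-\Pi_k^M$ annihilates $\mathcal K_k$, so (8) gives

$$e_k=(I-\Pi_k^M)(v_*-v).$$

Since $M\Pi_k^M=(\Pi_k^M)^TM$, we also have

$$r_k=(I-\Pi_k^M)^T(f-Mv).$$

As $\|I-\Pi_k^M\|\le1+\Gamma/2\le\Gamma$, statement (i) follows. Statement (ii) follows by taking norms in (9) and using (16).

For (iii), let $\phi$ be admissible in the definition of $E_k$. Then $v=v_*-\phi(T)e_0$ belongs to $v_0+\mathcal K_k$. Because $MX=X^{-T}$, its residual is $X^{-T}\phi(\Lambda)X^Tr_0$. This vector has norm at most $\chi_0\max_i|\phi(\lambda_i)|\,\|r_0\|$, and (i) completes the proof. □

**Remark.** The factor $\Gamma$ is large, and we do not claim that its exponents are optimal. It enters iteration counts through its logarithm: if the GMRES residuals are at most $c\,e^{-k/k_0}$, then PCG attains the same bound at most $\lceil k_0\log\Gamma\rceil$ steps later. Statement (ii) limits how near the iteration comes to a breakdown, but it is not a rounding error analysis. Finally, the intervals $I_j$ are fixed in advance, so the pivot-dependent regularization of [1] is not covered.

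## 3 Representations of the Newton system

In applications one usually has information about an ideal nonsingular preconditioner $P_0$, of which $P$ is a symmetric approximation (possibly $P=P_0$). Put $T_0=P_0^{-1}M$, and for $\eta>0$ consider the following condition.

**(A3)** Every matrix $\bar P$ allowed by (A1) satisfies
$$\|P_0^{-1}\|\,\|\bar P-P_0\|\le\tfrac12\min\{1,\ \eta/\|T_0\|\}.$$

Under (A3) we have $\|\bar P^{-1}\|\le2\|P_0^{-1}\|$. Since $T-T_0=\bar P^{-1}(P_0-\bar P)T_0$, it follows that $\|T-T_0\|\le\eta$. Hence the spectrum of $T$ lies in the pseudospectrum

$${\rm spec}_\eta(T_0)=\{\lambda\in\mathbb C:\ \|(\lambda I-T_0)^{-1}\|\ge1/\eta\},$$

which is understood to include the eigenvalues of $T_0$. By Theorem 2.2 (iii), with probability at least $1-\varepsilon$,

$$\|r_k\|\le\chi_0\,\Gamma\,E_k\big({\rm spec}_\eta(T_0)\big)\,\|r_0\|\qquad(k\le N).\tag{17}$$

Up to the leading factor, this is the pseudospectral bound for GMRES [22], expressed in terms of the *unperturbed* matrix $T_0$.

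### 3.1 Symmetric forms

Let $Q$ be the $n\times n$ Hessian of the Lagrangian. Let $B$ and $C$ be the Jacobians of the equality and inequality constraints, with $B$ of full row rank. Let $F$ be the positive diagonal matrix of the ratios of slacks to multipliers. The reduced form of [6] and its preconditioner are

$$M=\begin{pmatrix}Q&C^T&B^T\\C&-F&0\\B&0&0\end{pmatrix},\qquad P_0=\begin{pmatrix}D&C^T&B^T\\C&-F&0\\B&0&0\end{pmatrix},\tag{18}$$

where $D$ is positive diagonal. Let $J$ consist of the first $n$ columns of the identity. The pair (18) has the following property.

**(A4)** $P_0$ is real, symmetric and nonsingular, $M-P_0=JYJ^T$ for a symmetric matrix $Y$, and $P_Z=J^TP_0^{-1}J$ is positive semidefinite.

Indeed, block elimination gives $P_Z=Z(Z^T\tilde DZ)^{-1}Z^T$, where the columns of $Z$ are a basis of the null space of $B$ and $\tilde D=D+C^TF^{-1}C$.

The same elimination proves (A4) for the other three forms of [6]. In the full form $\tilde D$ is unchanged. In the active form only the active rows of $C$ contribute to it, and in the condensed form it is diagonal. In every case the eigenvalues of $T_0$ other than $1$ are eigenvalues of the pencil

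$$\big(Z^T(Q+C^TF^{-1}C)Z,\ \ Z^T\tilde DZ\big).$$

**Theorem 3.1** *Let $M$ and $P$ be as in Theorem 2.2, and assume (A1), (A2) and (A4). The set $\Sigma=\{1\}\cup{\rm spec}(T_0)$ is real. Choose $0<\alpha<\beta$ with $\alpha\le|\lambda|\le\beta$ on $\Sigma$, and put $b=\|P_0^{-1}\|\|Y\|$. Assume (A3) with $\eta=d^3/(d+b)^2$, where $d$ is specified below. Then, with probability at least $1-\varepsilon$, the following holds for all $k\le N$.*

*(a) If $\Sigma$ is positive and $d=\alpha/4$, then*

$$\|r_k\|\le2\chi_0\Gamma\exp\Big(-\frac k{1+\sqrt{\beta/\alpha}}\Big)\|r_0\|.$$

*(b) If $d=\alpha^2/(12\beta)$, then, whatever the signs in $\Sigma$,*

$$\|r_k\|\le2\chi_0\Gamma\exp\Big(-\frac{\lfloor k/2\rfloor}{1+\beta/\alpha}\Big)\|r_0\|.$$

*Proof.* We have $T_0-I=(P_0^{-1}J)(YJ^T)$. The nonzero eigenvalues of this matrix are those of $YP_Z$, and hence those of the symmetric matrix $Y_Z=P_Z^{1/2}YP_Z^{1/2}$. So $\Sigma$ is real. For $\lambda\notin\Sigma$ and $\zeta=\lambda-1$, the Woodbury identity gives

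$$\begin{aligned}
(\lambda I-T_0)^{-1}&=\zeta^{-1}\big[I+P_0^{-1}J(\zeta I-YP_Z)^{-1}YJ^T\big],\\
(\zeta I-YP_Z)^{-1}&=\zeta^{-1}\big[I+YP_Z^{1/2}(\zeta I-Y_Z)^{-1}P_Z^{1/2}\big].
\end{aligned}$$

If ${\rm dist}(\lambda,\Sigma)>d$, then $|\zeta|>d$ and $\|(\zeta I-Y_Z)^{-1}\|<1/d$. Therefore

$$\|(\lambda I-T_0)^{-1}\|<\frac1d+\frac b{d^2}+\frac{b^2}{d^3}\le\frac1\eta.$$

Thus ${\rm spec}_\eta(T_0)$ lies within distance $d$ of $\Sigma$.

In case (a), this set is enclosed by the ellipse with foci $\alpha,\beta$ and vertices $\alpha-d$, $\beta+d$. On this region the Chebyshev polynomial of degree $k$ for $[\alpha,\beta]$, normalized to be $1$ at the origin, has modulus at most

$$2\left(\frac{\sqrt d+\sqrt{\beta-\alpha+d}}{\sqrt\alpha+\sqrt\beta}\right)^{2k}\le2\left(1-\frac{1}{2(1+\sqrt{\beta/\alpha})}\right)^{2k}\le2\exp\Big(-\frac k{1+\sqrt{\beta/\alpha}}\Big).$$

In case (b), every $\lambda\in{\rm spec}_\eta(T_0)$ has $\lambda^2$ within distance $2\beta d+d^2\le\alpha^2/4$ of $[\alpha^2,\beta^2]$. We apply the same estimate to a polynomial of degree $\lfloor k/2\rfloor$ in $\lambda^2$. In both cases (17) gives the conclusion. □

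Part (a) recovers the dependence on $\sqrt{\beta/\alpha}$ that is known for feasible starting points and exact constraint blocks. Here the initial guess is arbitrary, the constraint blocks may be perturbed within (A3), and the bound concerns the whole residual, including the contribution of the multipliers. Part (b) covers nonconvex problems whose reduced Hessian is nonsingular but indefinite.

The intervals in (A1) can be chosen to suit the factorization. Take $P=P_0$ in (18), with $I_j=[\sigma,2\sigma]$ for the primal unknowns and $I_j=[-2\sigma,-\sigma]$ for the multipliers. Then $\bar P$ is quasidefinite, so it has a Cholesky-like factorization under every symmetric ordering [23].

### 3.2 Nonsymmetric forms

Before scaling, the Newton matrix is not symmetric. The next result applies to it, and to any other real nonsingular matrix.

Let $M_u$ be such a matrix, of order $m$ and scaled so that $\|M_u\|=1$. To solve $M_ux=c$ with $c\neq0$, put

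$$M=\begin{pmatrix}0&M_u\\M_u^T&0\end{pmatrix},\qquad P=P_0=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad v=\begin{pmatrix}w\\x\end{pmatrix},\qquad f=\begin{pmatrix}c\\0\end{pmatrix}.\tag{19}$$

It is classical that for $R=0$ Algorithm 2.1 applied to (19) is the biconjugate gradient method [14]. With a diagonal $R$, the matrix $\bar P$ splits into $m$ blocks of order two. Each step therefore costs one product with $M_u$, one with $M_u^T$, and $O(m)$ further operations and storage.

**Theorem 3.2** *Let $0<\eta\le1$. Apply Algorithm 2.1 to (19) under (A1) and (A2), with $I_j=[-\eta/2,\eta/2]$, $\hat v=0$ and $\tau=\|c\|$. With probability at least $1-\varepsilon$, for all $k\le2m$,*

$$\|c-M_ux_k\|\le\chi_0\,\Gamma\,\omega\;E_k\big({\rm spec}_\eta(M_u)\big)\,\|c\|.$$

*The factor $\chi_0\Gamma\omega$, with $L=3/2$, is bounded by a polynomial in $m$, $\kappa(M_u)$, $1/\eta$ and $1/\varepsilon$.*

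*Proof.* Here $T_0={\rm diag}(M_u^T,M_u)$, so $\|T_0\|=1$ and ${\rm spec}_\eta(T_0)={\rm spec}_\eta(M_u)$. Condition (A3) holds because $\|R\|\le\eta/2$. On the event of Theorem 2.2 we have $\|r_0\|\le\|e_0\|\le\omega\|c\|$. Since $c-M_ux_k$ is a block of $r_k$, the bound follows from (17). In (15) we have $N=2m$, $\sigma=\eta$, $\kappa(M)=\kappa(M_u)$ and $\|v_*\|/\tau\le\kappa(M_u)$, which proves the last assertion. □

Thus a short recurrence that uses no spectral information attains the pseudospectral bound of GMRES, up to a polynomial factor, for every real nonsingular matrix.

## 4 Examples

**The starting point must be perturbed.** Let

$$M=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=I,\qquad r_0=\begin{pmatrix}1\\0\end{pmatrix}.$$

For every nonsingular diagonal $\bar P$, the vector $p_0$ is a multiple of $r_0$. Hence $\delta_0=0$ and the algorithm breaks down.

**The preconditioner must be perturbed.** We show that for $R=0$ statement (i) of Theorem 2.2 fails for any factor depending only on $N$, $\kappa(M)$, $\kappa(P)$, $\omega$ and $\varepsilon$ that stays bounded when these quantities stay in compact sets.

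For $0<a\le1$, let $W$ be the $5\times5$ matrix with subdiagonal $(1,a,a^2,1)$ and all other entries zero. Take $M$ and $P$ as in (19) with $M_u=I-W$, without rescaling, and let $f=\hat v=0$. Then $N=10$, $\kappa(P)=1$ and $\kappa(M)\le10$.

**Proposition 4.1** *For this family, with $R=0$ and $v_0$ as in (A2), and for every constant $\gamma$, the probability that Algorithm 2.1 performs three steps without breakdown and satisfies*

$$\|r_3\|\le\gamma\min_{v\in v_0+\mathcal K_3}\|f-Mv\|\tag{20}$$

*tends to zero as $a\to0$.*

*Proof.* Put $\hat W={\rm diag}(W,W^T)$, so that $MP^{-1}=I-\hat W$. The residuals of the points of $v_0+\mathcal K_3$ are the vectors $\sum_{l=0}^3\phi_l\hat W^lr_0$ with $\sum_l\phi_l=1$. Since $\|W^3\|=a^3$, the minimum in (20) is at most $a^3\|r_0\|$.

Fix $v_0$, and split $r_0=-Mv_0$ into two blocks $u,s\in\mathbb R^5$. The matrix $M$ has a nonsingular limit as $a\to0$. So, for almost every $v_0$, all entries of $u$ and $s$ have nonzero limits. The moments $\mu_l=r_0^TP\hat W^lr_0=2s^TW^lu$ satisfy

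$$\mu_1=O(1),\quad\mu_2=2as_3u_1+O(a^2),\quad\mu_3=O(a^3),\quad\mu_4=2a^3s_5u_1,\quad\mu_5=0.$$

Suppose that three steps are performed and (20) holds along a sequence $a\to0$. Let $\phi_l$ be the coefficients of $r_3$. The first three entries of $r_3$ are

$$\phi_0u_1,\qquad\phi_0u_2+\phi_1u_1,\qquad\phi_0u_3+a\phi_1u_2+a\phi_2u_1,$$

and each is $O(a^3)$. Hence $\phi_0,\phi_1=O(a^3)$, $\phi_2=O(a^2)$ and $\phi_3\to1$.

The condition $r_3\perp\mathcal K_3$ reads $\sum_l\phi_l\mu_{i+l}=0$ for $i=0,1,2$. For $i=2$ it gives $\phi_0\mu_2=O(a^5)$, so $\phi_0=O(a^4)$. For $i=1$ it then gives $\phi_3\mu_4=O(a^4)$. This contradicts $\mu_4=2a^3s_5u_1$.

So, for almost every $v_0$, the event fails for all sufficiently small $a$. The proposition follows by dominated convergence. □

**Theorem 2.1 needs symmetry, and its exponent of $\sigma$ is sharp.** Let $J_N$ be the nilpotent Jordan block of order $N$, and let $R$ be diagonal with $\|R\|\le\sigma$. The eigenvalues of $J_N+R$ have modulus at most $\sigma$, while $(J_N+R)^{N-1}$ has an entry equal to $1$. Any eigenvector basis of $J_N+R$ therefore has condition number at least $\sigma^{-(N-1)}$.

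Now let $M$ be the permutation matrix that reverses the coordinates, and let $P=MJ_N$. Both matrices are symmetric, and $M^{-1}\bar P=J_N+MR$. For fixed $N$ and $\sigma\to0$, the eigenvalues of this matrix are $O(\sigma^{1/N})$, while the norm of its $(N-1)$th power tends to $1$. Hence

$$\kappa(X)\ge c_N\,\sigma^{-1+1/N}$$

for some $c_N>0$ and all small $\sigma$. The factor $\sigma^{-1}$ in (5) thus cannot be replaced by $\sigma^{-c}$ with $c<1$ independent of $N$.
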